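# On the Rejection Pattern and the Exact Speed-up of a Nonmonotone Hybrid Proximal Gradient Method in the Sublinear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid proximal gradient method of Wang and Liu tests every extrapolated step against a Zhang–Hager average and replaces a rejected step by a plain one. We ask which steps are rejected, and how much the accepted ones gain. We consider runs with constant stepsize that converge, but not R-linearly, to a local minimizer near which the smooth term is $C^2$ and the proximal gradient map is $C^1$. We assume that the smooth term has equal curvature in all degenerate directions, which is automatic for smooth problems or a single degenerate direction. If the inertial parameters have a positive limit, then, outside explicit critical parameter values, the rejections either stop or become exactly periodic. The period belongs to an explicit finite set that depends on the objective only through that curvature. For one degenerate direction we deduce the exact factor by which the method outperforms the proximal gradient method. We also bound this factor over all inertial parameters. For a small sufficient-decrease constant the bound is sharp, and the FISTA parameters attain about half of it.

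**Keywords** proximal gradient method · nonmonotone safeguard · restart · degenerate minimizer · exact convergence rate

**Mathematics Subject Classification** 65K10 · 90C26

## 1 Introduction

Consider the composite problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n} F(x)=f(x)+g(x),$$

where $\nabla f$ is $L_f$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is coercive and bounded below. Neither term need be convex. The proximal gradient (PG) method iterates the map $T(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$. Inertial methods apply $T$ at $x_k+\alpha_k(x_k-x_{k-1})$ instead, and FISTA [3] takes $\alpha_k\to1$.

In the nonconvex setting such steps are usually safeguarded. Li and Lin [6] compare the trial value with the weighted average of Zhang and Hager [11]. Wang and Liu [10] analyze that method through the sets $\Omega_1$ and $\Omega_2$ of indices that pass and fail the test. They also introduce Hybrid_PG, which allows any $\alpha_k\in[0,1)$, requires a decrease proportional to the squared step length, and discards the momentum after a rejection. For a Kurdyka–Łojasiewicz (KŁ) function with desingularizer $\frac C\theta t^\theta$, $\theta<\frac12$, they obtain the rate $O(k^{-1/(1-2\theta)})$ for the values. The later framework of Qian, Tao, Pan and Qi [9] gives convergence of the iterates for every KŁ function, with rates; see also [4].

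These bounds have the same order as those for PG. They do not show whether the momentum survives the test, or whether the nonmonotone average helps. This suggests the following question.

*When Hybrid_PG converges sublinearly, what is its set of rejected indices, and exactly how much faster is it than PG?*

The closest results we know concern other regimes. O'Donoghue and Candès [8] explain the regular spacing of adaptive restarts on strongly convex quadratics, where it is set by the condition number. Bao, Chen, Li and Sun [2] study the nonoccurrence of gradient restarts. Liang, Fadili and Peyré [7] linearize inertial proximal methods to obtain local linear rates. Kovachki and Stuart [5] show that, for small stepsizes and without a safeguard, constant momentum $\alpha$ rescales the time of the gradient flow by $1/(1-\alpha)$. We use the ideas of linearization and time rescaling, together with the classical invariant-cone argument. The additional task here is to determine the switching produced by the safeguard.

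**Our contributions** Let $\delta$ be the sufficient-decrease constant and $\eta$ the averaging weight. All results concern a constant stepsize $\lambda<1/L_f$ and runs that converge, but not R-linearly, to a point satisfying Assumptions A and B of Section 2. Put $\sigma=\lambda\delta/\kappa$, where the constant $\kappa$ of Assumption B equals $1$ if $g=0$.

1. Let $\alpha_k\to\alpha>0$, $\eta>0$ and $\sigma(1-\eta)\ne1-\alpha$. Then either the rejections stop, or eventually exactly every $N$-th trial is rejected. The integer $N$ lies in an explicit finite set determined by $(\alpha,\eta,\sigma)$. For $\eta=0$ this holds outside countably many further values of $\sigma$ (Theorem 4.1).
2. The pattern defines a mean speed $S$. For every choice of $\alpha_k$, the asymptotic speed is at most $V=\max\{1,1/(\sigma(1-\eta))\}$, and this is sharp if $\sigma<1-\eta$. In the setting of item 1 with $\alpha=1$, at most two consecutive periods are possible, and $S=(N+1)/2=V/2+O(1/(1-\eta))$ (Theorems 4.2 and 4.3).
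3. With one degenerate direction, a sublinear PG run arriving from the same side needs asymptotically exactly $S$ times as many iterations. For $g=0$ we also obtain an explicit constant in the KŁ rate, with any number of degenerate directions (Section 5).

For example, take $g=0$, the FISTA parameters, $\lambda\delta=0.12$ and $\eta=0.8$. In any dimension, and for any $C^2$ objective in (P), every run that converges sublinearly to a local minimizer eventually rejects exactly every 37th trial.

Section 2 contains the preliminaries. Section 3 reduces the method to a scalar recursion, and Section 4 analyzes that recursion. Section 5 derives the rates. Two auxiliary proofs are in the appendices.

## 2 Preliminaries

Fix $0<\lambda<1/L_f$, $\delta>0$, $\eta\in[0,1)$ and $\{\alpha_k\}\subset[0,1)$.

**Algorithm 1** Hybrid_PG with constant stepsize [10]

> **Step 0.** Take $x_{-1}=x_0\in\operatorname{dom}g$, $c_0=F(x_0)$, $q_0=1$.
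>
> **Step k.** Put $\hat y_k=x_{k-1}+\alpha_{k-1}(x_{k-1}-x_{k-2})$ and take $z_k\in T(\hat y_k)$.
>
> If $F(z_k)\le c_{k-1}-\delta\|z_k-x_{k-1}\|^2$, set $y_k=\hat y_k$ and $x_k=z_k$, and write $k\in\Omega_1$.
>
> Otherwise set $y_k=x_{k-1}$, take $x_k\in T(y_k)$, and write $k\in\Omega_2$.
>
> Set $q_k=1+\eta q_{k-1}$ and $c_k=(\eta q_{k-1}c_{k-1}+F(x_k))/q_k$.

PG is the case $\alpha_k\equiv0$. We write

$$d_k=x_k-x_{k-1},\qquad r_k=y_k-x_k,\qquad B_k=c_{k-1}-F(x_k).$$

Let $a_k=\alpha_k$ if $k+1\in\Omega_1$ and $a_k=0$ otherwise, so that $y_{k+1}=x_k+a_kd_k$. The numbers $\eta_k=1-1/q_k$ satisfy $\eta_k\le\eta$ and $\eta_k\to\eta$. The definition of $c_k$ gives

$$c_k-F(x_k)=\eta_kB_k,\qquad B_{k+1}=\eta_kB_k+F(x_k)-F(x_{k+1}).\tag{1}$$

By induction, using the test on $\Omega_1$ and the descent lemma on $\Omega_2$,

$$B_k\ge\delta'\|d_k\|^2,\qquad \delta'=\min\{\delta,\tfrac12(\lambda^{-1}-L_f)\}>0.\tag{2}$$

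**Definition 2.1** A run is *slow* if it converges to a point $x^*$, but not R-linearly. We write $F^*=F(x^*)$.

**Assumption A** Near $x^*$, the function $f$ is $C^2$ and the map $T$ is single-valued and $C^1$. Moreover, $T(x^*)=x^*$, and $J=DT(x^*)$ has no eigenvalue larger than $1$.

The matrix $K=I-\lambda\nabla^2f(x^*)$ is positive definite. Put $\langle u,v\rangle_K=\langle Ku,v\rangle$, $r(y)=y-T(y)$ and $\Psi=F\circ T$. The following lemma is proved in Appendix A, without using the bound on the eigenvalues.

**Lemma 2.1** *The matrix $J$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_K$. The function $\Psi$ is $C^1$ near $x^*$, and*

$$\lambda D\Psi(y)u=\langle r(y),Ju\rangle_K+o(\|r(y)\|\,\|u\|)\qquad(y\to x^*).\tag{3}$$

At the limit of a run, $T(x^*)=x^*$ follows from continuity. Integrating (3) gives

$$\lambda(\Psi(x^*+u)-F^*)=\tfrac12\langle(I-J)u,Ju\rangle_K+o(\|u\|^2),$$

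so the eigenvalue condition holds if this limit is a local minimizer. For the $\ell_1$, $\ell_0$, $L_{1/2}$ and SCAD penalties, $T$ is $C^1$ near $x^*$ unless a coordinate of $x^*-\lambda\nabla f(x^*)$ is a breakpoint of the thresholding formula.

We call $E=\ker(I-J)$ the space of *degenerate directions*. For $g=0$ it is the kernel of $\nabla^2f(x^*)$. We write $u=u^0+u^\perp$ for the $K$-orthogonal decomposition $\mathbb R^n=E\oplus E^\perp$.

**Assumption B** The number $\kappa=1-\lambda\langle\nabla^2f(x^*)e,e\rangle$ is the same for all $e\in E$ with $\|e\|=1$.

This is automatic if $\dim E=1$. It also holds, with $\kappa=1$, if the derivative $P$ of $\operatorname{prox}_{\lambda g}$ at $x^*-\lambda\nabla f(x^*)$ is an orthogonal projector, because $e=PKe$ then gives $\|e\|^2=\langle Ke,e\rangle$. This covers $g=0$, the $\ell_1$ and $\ell_0$ penalties, and the sparse simplex constraint of [10]. Throughout, $\sigma=\lambda\delta/\kappa$.

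## 3 A scalar description of slow runs

Put $Z_k=\|d_k\|+\|r_k\|$. For $a\in[0,1]$ let

$$u=ad_k-r_k,\qquad y^+=x_k+ad_k=y_k+u,\qquad x^+=T(y^+).$$

Since $T$ is $C^1$, and by integrating (3) from $y_k$ to $y^+$, we have

$$x^+-x_k=Ju+o(Z_k),\qquad r(y^+)=r_k+(I-J)u+o(Z_k),\tag{4}$$

$$\lambda\big(F(x_k)-F(x^+)\big)=-\big\langle r_k+\tfrac12(I-J)u,\,Ju\big\rangle_K+o(Z_k^2).\tag{5}$$

These estimates hold uniformly in $a$ as $x_{k-1},x_k,y_k\to x^*$. The choice $a=a_k$ gives the next iterate, and $a=\alpha_k$ gives the next trial.

**Lemma 3.1** *Under Assumption A, a slow run has $r_k\neq0$ for large $k$, and*

$$B_k=O(\|r_k\|^2),\qquad d_k=O(\|r_k\|),\qquad \|d_k^\perp\|+\|r_k^\perp\|=o(\|r_k\|).$$

*Proof* **Step 1.** We find a quadratic form that contracts in the nondegenerate directions, whatever the test decides. On an eigenspace of $J$ with eigenvalue $\rho\in[0,1)$, the linear part of (4) is

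$$(d,r)\mapsto(d',r')=\big(\rho(ad-r),\ \rho r+(1-\rho)ad\big).$$

Expanding the squares gives

$$(1-\rho)\|d'\|_K^2+\rho\|r'\|_K^2=\rho\big[(1-\rho)a^2\|d\|_K^2+\rho\|r\|_K^2\big].$$

For $\rho>0$ we therefore use the form $(1-\rho)\|d\|_K^2+\rho\|r\|_K^2$. For $\rho=0$ we use $2\|d\|_K^2+\|r\|_K^2$, which is at least halved. Let $A_k$ be the sum of these forms at $(d_k,r_k)$. It is equivalent to $\|d_k^\perp\|^2+\|r_k^\perp\|^2$. With $R_k=\|r_k^0\|_K^2$, there is $\beta<1$ such that

$$A_{k+1}\le\beta A_k+o(Z_k^2),\qquad R_{k+1}=R_k+o(Z_k^2).\tag{6}$$

**Step 2.** By (5),

$$\lambda(F(x_k)-F(x_{k+1}))=R_k-a_k\langle r_k^0,d_k^0\rangle_K+O(A_k)+o(Z_k^2).$$

The inner product is $O(\sqrt{R_kB_k})$ by (2). Hence (1) and Young's inequality give

$$B_{k+1}\le\tfrac{1+\eta}2B_k+C_0(A_k+R_k)+o(Z_k^2).$$

Put $W_k=B_k+\Lambda A_k$ with $\Lambda=2C_0/(1-\beta)$. By (2), $Z_k^2=O(W_k+R_k)$. Thus there are $\gamma<1$ and $\varepsilon_k\to0$ such that

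$$W_{k+1}\le\gamma W_k+C_0R_k+\varepsilon_k(W_k+R_k),\qquad |R_{k+1}-R_k|\le\varepsilon_k(W_k+R_k).\tag{7}$$

**Step 3.** Fix $\Gamma\ge1$ so large that $\gamma'=\gamma+C_0/\Gamma<1$. If $W_k>\Gamma R_k$ for all large $k$, then $W_{k+1}\le(\gamma'+2\varepsilon_k)W_k$, and by (2) the run converges R-linearly. A slow run therefore has arbitrarily large indices with

$$W_k\le\Gamma R_k.\tag{8}$$

At such an index, (7) gives

$$W_{k+1}\le\Gamma(\gamma'+2\varepsilon_k)R_k,\qquad R_{k+1}\ge(1-2\Gamma\varepsilon_k)R_k.$$

So (8) persists once $2(1+\Gamma)\varepsilon_k<1-\gamma'$. Moreover $R_k>0$, since otherwise the run is eventually constant.

Now $Z_k^2=O(R_k)$. By (6), $R_{k+1}/R_k\to1$ and $A_{k+1}/R_{k+1}\le\beta A_k/R_k+o(1)$. Hence $A_k/R_k\to0$, and the assertions follow. ∎

We attach scalar sequences to the pattern of a run. Let $v_0=m_0=0$ and

$$w_k=1+\alpha_{k-1}v_{k-1},\qquad v_k=\begin{cases}w_k,&k\in\Omega_1,\\1,&k\in\Omega_2,\end{cases}\qquad m_k=\eta m_{k-1}+v_k.\tag{9}$$

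**Theorem 3.1** *Under Assumptions A and B, the sequence $\{v_k\}$ of a slow run is bounded, and*

$$r_{k+1}=r_k+o(\|r_k\|),\qquad d_k=-v_kr_k+o(\|r_k\|),\tag{10}$$

$$F(x_k)-F(x_{k+1})=\frac\kappa\lambda\,(v_{k+1}+o(1))\|r_k\|^2.\tag{11}$$

*Moreover, there is a real sequence $\epsilon_k\to0$ such that, for large $k$,*

$$k\in\Omega_1\iff \eta m_{k-1}+w_k-\sigma w_k^2\ge\epsilon_k.\tag{12}$$

*Proof* Lemma 3.1 and (4) give the first part of (10), and also $d_{k+1}=a_kd_k-r_k+o(\|r_k\|)$. Put $\pi_{k,j}=a_{k-1}\cdots a_{k-j}$, with $\pi_{k,0}=1$. For each fixed $j$,

$$d_k=\pi_{k,j}d_{k-j}-\Big(\sum_{i<j}\pi_{k,i}\Big)r_k+o(\|r_k\|),\qquad v_k=\pi_{k,j}v_{k-j}+\sum_{i<j}\pi_{k,i}.\tag{13}$$

Let $\|d_k\|\le C_1\|r_k\|$ for large $k$. The first relation gives

$$j\pi_{k,j}\le\sum_{i<j}\pi_{k,i}\le2C_1+o(1).$$

We can thus fix $j$ with $\pi_{k,j}\le\frac12$ for all large $k$. Then $v_k\le j+\frac12v_{k-j}$, so $\{v_k\}$ is bounded. By (13), the bounded sequence $\zeta_k=\|d_k+v_kr_k\|/\|r_k\|$ satisfies $\zeta_k\le\frac12\zeta_{k-j}+o(1)$. It tends to zero, which proves (10).

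In (4) and (5) we now have $u=-(1+av_k)r_k+o(\|r_k\|)$. Also $\|r_k\|_K^2=(\kappa+o(1))\|r_k\|^2$ by Lemma 3.1 and Assumption B. Therefore

$$\|x^+-x_k\|=(1+av_k+o(1))\|r_k\|,\qquad F(x_k)-F(x^+)=\frac\kappa\lambda(1+av_k+o(1))\|r_k\|^2.$$

Taking $a=a_k$ proves (11). By (1), the bounded sequence $\tilde m_k=\lambda B_k/(\kappa\|r_k\|^2)$ satisfies $\tilde m_{k+1}=\eta\tilde m_k+v_{k+1}+o(1)$. Hence $\tilde m_k-m_k\to0$. Taking $a=\alpha_k$ and using (1) again gives

$$\frac{\lambda}{\kappa\|r_k\|^2}\Big(c_k-F(z_{k+1})-\delta\|z_{k+1}-x_k\|^2\Big)=\eta m_k+w_{k+1}-\sigma w_{k+1}^2+o(1),$$

which is (12). ∎

Thus step $k$ travels and descends as far as $v_k$ plain steps. We call

$$S=\lim_{k\to\infty}\frac{v_1+\dots+v_k}{k}$$

the *mean speed* of the run, when the limit exists. The next statement, proved in Appendix B, shows that slow runs occur for open sets of initial points.

**Proposition 3.1** *Let $g=0$, and let $f$ be $C^2$ near a local minimizer $x^*$ that is an isolated critical point with singular Hessian. Then every neighborhood of $x^*$ contains a nonempty open set of initial points whose runs are slow and converge to $x^*$.*

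## 4 The rejection pattern

Suppose that $\alpha_k\to\alpha\in(0,1]$. With the convention $0^0=1$, define

$$s_j=\sum_{i=0}^{j-1}\alpha^i,\qquad M_j(m)=\eta^jm+\sum_{i=1}^j\eta^{j-i}s_i,\qquad \mu_N=\frac{M_N(0)}{1-\eta^N}.$$

Thus $\mu_N$ is the fixed point of $M_N$. We call an integer $N\ge1$ *admissible* if

$$M_j(\mu_N)\ge\sigma s_j^2\quad(2\le j\le N),\qquad M_{N+1}(\mu_N)\le\sigma s_{N+1}^2.\tag{14}$$

**Theorem 4.1** *Consider a slow run under Assumptions A and B. Let $\alpha_k\to\alpha\in(0,1]$ and $\sigma(1-\eta)\ne1-\alpha$. If $\eta=0$, assume also that $\sigma s_j\ne1$ for all $j\ge2$. Then only finitely many integers are admissible, and one of the following holds.*

*(1) The set $\Omega_2$ is finite, $\sigma(1-\eta)<1-\alpha$, and $S=1/(1-\alpha)$.*

*(2) Up to finitely many indices, $\Omega_2$ is an arithmetic progression with admissible difference $N$, and $S=(s_1+\dots+s_N)/N$.*

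*Proof* **Step 1.** Suppose that $\Omega_1$ contains arbitrarily long strings of consecutive indices. Since $\{v_k\}$ is bounded, (9) forces $\alpha<1$. Along any sequence of indices $k$ immediately preceded by such strings, with lengths tending to infinity,

$$w_k\to\frac1{1-\alpha},\qquad m_{k-1}\to\frac1{(1-\alpha)(1-\eta)}.$$

The expression tested in (12) then tends to

$$Q=\frac{1-\alpha-\sigma(1-\eta)}{(1-\alpha)^2(1-\eta)}\ne0.$$

These indices can be chosen in $\Omega_1$, so $Q>0$. They then cannot be chosen in $\Omega_2$, so $\Omega_2$ is finite. This is alternative (1).

**Step 2.** Otherwise $\Omega_2$ is infinite and has bounded gaps. A *phase* consists of an index $k+1\in\Omega_2$ and the accepted indices preceding the next rejection. Its *entry value* is $m_k$. Let $n_i$ and $e_i$ be the length and entry value of the $i$-th phase. By (9), the $j$-th speed in that phase is $s_j+o(1)$, and

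$$e_{i+1}=M_{n_i}(e_i)+o(1).\tag{15}$$

For $2\le j\le n_i+1$, the expression tested at index $k+j$ is

$$M_j(e_i)-\sigma s_j^2+o(1).\tag{16}$$

Let $N=\limsup n_i$. We prove that $n_i=N$ for all large $i$. This is clear if $N=1$. If $\eta=0$, then (16) eventually has the sign of $1-\sigma s_j\neq0$, so all late phases have the same length. We may therefore assume $N\ge2$ and $\eta>0$.

**Step 3.** We show that a phase shorter than $N$ leaves an entry value strictly below $\mu_N$.

Put $b_j=M_j(\mu_N)$, so that $b_0=b_N=\mu_N$. The differences $D_j=b_j-b_{j-1}$ satisfy $D_{j+1}=\eta D_j+\alpha^j$. Once one of them is nonnegative, all later ones are positive. For $0<j<N$, either $D_j\ge0$ and $b_j<b_N$, or $D_1,\dots,D_j<0$ and $b_j<b_0$. Hence

$$c:=\min_{0<j<N}(\mu_N-b_j)>0.$$

For large $i$ we have $n_i\le N$, and (15) reads

$$e_{i+1}-\mu_N=\eta^{n_i}(e_i-\mu_N)+(b_{n_i}-\mu_N)+o(1).$$

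Since $\{e_i\}$ is bounded and $\eta<1$, this gives $\limsup e_i\le\mu_N$. It follows in turn that

$$e_{i+1}\le\mu_N-c+o(1)\qquad\text{whenever }n_i<N.\tag{17}$$

**Step 4.** Each $M_j$ is affine and strictly increasing. Let $\vartheta$ be the least real $m$ with $M_j(m)\ge\sigma s_j^2$ for $2\le j\le N$. By (16), phases of length $N$ have $e_i\ge\vartheta-o(1)$. Conversely, for fixed $\varepsilon>0$, every sufficiently late phase with $e_i\ge\vartheta+\varepsilon$ has length $N$.

Suppose that infinitely many phases are shorter than $N$. Then infinitely often a shorter phase is immediately followed by one of length $N$, and (17) gives $\vartheta\le\mu_N-c$. After any late phase of length $N$ we therefore have

$$e_{i+1}=\eta^Ne_i+(1-\eta^N)\mu_N+o(1)\ge\vartheta+(1-\eta^N)c-o(1).$$

The next phase again has length $N$, and by induction so do all later ones. This is a contradiction.

Thus $n_i=N$ eventually. By (15), $e_i\to\mu_N$, and passing to the limit in (16) gives (14). The formula for $S$ follows from the speeds $s_j+o(1)$.

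**Step 5.** It remains to prove finiteness. If $\alpha<1$, both $M_N(\mu_N)-\sigma s_N^2$ and $M_{N+1}(\mu_N)-\sigma s_{N+1}^2$ tend to $Q\ne0$ as $N\to\infty$. If $\alpha=1$, then $M_N(\mu_N)=\mu_N\le N/(1-\eta)<\sigma N^2$ for large $N$. In both cases (14) fails for large $N$. ∎

We next determine how much any choice of inertial parameters can gain. Recall that $V=\max\{1,1/(\sigma(1-\eta))\}$.

**Theorem 4.2** *Consider a slow run under Assumptions A and B.*

*(1) For every sequence $\{\alpha_k\}\subset[0,1)$, we have $\limsup v_k\le V$.*

*(2) Let $\sigma<1-\eta$ and $\alpha_k\to\alpha>0$, where $1-(1-\eta)^2\le\alpha<1-\sigma(1-\eta)$. Then $\Omega_2$ is finite and $S=1/(1-\alpha)$. In particular, $S\to V$ as $\alpha\uparrow1-\sigma(1-\eta)$.*

*Proof* (1) Let $\bar v=\limsup v_k$, which is finite. If $\bar v>1$, it is approached along $\Omega_1$, where (12) gives $\sigma v_k^2\le m_k+o(1)$. Since $\limsup m_k\le\bar v/(1-\eta)$, we obtain $\bar v\le V$.

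(2) We have $\sigma s_j<1$ when $\eta=0$, so Theorem 4.1 applies for every $\eta$. It suffices to show that $M_j(0)>\sigma s_j^2$ for all $j\ge1$, because then no integer is admissible.

If $\sigma s_j<1$, this follows from $M_j(0)\ge s_j$. Otherwise

$$s_j\ge\frac1\sigma>\frac{1-\eta}{1-\alpha}\ge\frac{\eta}{\alpha-\eta}.$$

Here $\alpha>\eta$, and the last inequality is equivalent to $\alpha\ge1-(1-\eta)^2$. Adding nonpositive terms to the sum defining $M_j(0)$ gives

$$M_j(0)\ge\sum_{l=0}^\infty\eta^l\,\frac{1-\alpha^{j-l}}{1-\alpha}=\frac1{1-\eta}\Big(s_j-\frac{\eta\,\alpha^j}{\alpha-\eta}\Big)\ge\frac{s_j(1-\alpha^j)}{1-\eta}=\frac{1-\alpha}{1-\eta}s_j^2>\sigma s_j^2.\qquad∎$$

**Theorem 4.3** *In Theorem 4.1 let $\alpha=1$, as for FISTA. Then alternative (2) holds. At most two integers are admissible, and if there are two, they are consecutive. Moreover,*

$$S=\frac{N+1}2,\qquad V-\frac{2\eta}{1-\eta}\le N+1\le V+1.\tag{18}$$

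*Proof* Alternative (1) is impossible, and $s_j=j$ gives the formula for $S$. Put

$$L_N=\frac{\sum_{l<N}l\eta^l}{\sum_{l<N}\eta^l}=\frac\eta{1-\eta}-\frac{N\eta^N}{1-\eta^N},\qquad \ell_N=\eta(1+L_N).$$

The sequence $L_N$ is nondecreasing and $0\le L_N\le(N-1)/2$. Hence $\ell_N\le\min\{\frac{N+1}2,\frac\eta{1-\eta}\}$. Direct summation gives

$$(1-\eta)\mu_N=N-L_N,\qquad (1-\eta)M_{N+1}(\mu_N)=N+1-\ell_N.$$

Every admissible $N$ therefore satisfies

$$\frac{N+1-\ell_N}{(N+1)^2}\le\sigma(1-\eta),\qquad\text{and}\qquad \sigma(1-\eta)\le\frac{N-L_N}{N^2}\ \text{ if }N\ge2.\tag{19}$$

The second inequality gives $N\le V$, which also holds for $N=1$. The first gives $N+1\ge V(1-\ell_N/(N+1))$. This implies $N+1\ge V/2$, and then $N+1\ge V-2\ell_N$. So (18) holds.

We claim that $\ell_N\le L_{N+2}$. This is trivial for $\eta=0$. For $\eta=e^{-2t}$ it is equivalent to $(N+2)\eta(1-\eta^N)\le N(1-\eta^{N+2})$, that is, to

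$$\frac{\sinh Nt}{N}\le\frac{\sinh (N+2)t}{N+2},$$

which is true. The function $x\mapsto(x-\ell_N)/x^2$ is strictly decreasing for $x\ge N+1$. If $N$ and $N'\ge N+2$ were both admissible, (19) would give

$$\sigma(1-\eta)\le\frac{N'-\ell_N}{N'^2}<\frac{N+1-\ell_N}{(N+1)^2}\le\sigma(1-\eta),$$

a contradiction. ∎

**Example** Let $\alpha=1$ and $\sigma=0.12$. For $\eta=0$, (14) gives $N=8$ and $S=4.5$. For $\eta=0.8$, (18) gives $33\le N\le41$, and in this range $L_N,\ell_N\in(3.97,4)$. The two inequalities in (19) then force $N\ge37$ and $N\le37$, respectively. Hence $N=37$ and $S=19$.

## 5 Exact convergence rates

We now convert the mean speed into rates. The first result allows any number of degenerate directions. For $g=0$ and under Assumption A, it supplies the constant in the sublinear bound of [10, Theorem 4.3].

**Theorem 5.1** *Let $g=0$, and consider a slow run with mean speed $S$ under Assumption A. Suppose that $C(f(x)-F^*)^{\theta-1}\|\nabla f(x)\|\ge1$ for all $x$ near $x^*$ with $f(x)>F^*$, where $\theta\in(0,\frac12)$. Then*

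$$\limsup_{k\to\infty}k^{\frac1{1-2\theta}}\big(f(x_k)-F^*\big)\le\Big(\frac{C^2}{(1-2\theta)\lambda S}\Big)^{\frac1{1-2\theta}}.$$

*If the left side of the KŁ inequality tends to $1$ along the run, then the limit exists and equality holds. This is the case if $f(x)=F^*+a\|x-x^*\|^p$ near $x^*$, with $a>0$, $p>2$, $\theta=1/p$ and $C=1/(pa^{1/p})$.*

*Proof* Let $\Delta_k=f(x_k)-F^*$. Formula (4) with zero extrapolation and Lemma 3.1 give $\lambda\nabla f(x_k)=r_k+o(\|r_k\|)$. Since $\kappa=1$, (11) becomes

$$\Delta_k-\Delta_{k+1}=\lambda(v_{k+1}+o(1))\|\nabla f(x_k)\|^2.$$

In particular, $\Delta_k$ eventually decreases strictly to $0$. Summing (11) over any fixed number of steps, with $v_k\ge1$ and $\|r_{k+1}\|/\|r_k\|\to1$, shows that $\|r_k\|^2=o(\Delta_k)$. Thus $\Delta_{k+1}/\Delta_k\to1$. By the mean value theorem,

$$\Delta_{k+1}^{2\theta-1}-\Delta_k^{2\theta-1}=(1-2\theta)\lambda(v_{k+1}+o(1))\,\Delta_k^{2\theta-2}\|\nabla f(x_k)\|^2.$$

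Summing over $k$ proves both assertions. ∎

The second result covers composite problems and needs no KŁ exponent.

**Theorem 5.2** *Let Assumption A hold with $E=\mathbb Re$, $\|e\|=1$. Along every slow run, $(x_k-x^*)/\|x_k-x^*\|$ tends to $e$ or $-e$. Consider a slow run of Algorithm 1 with mean speed $S$, and a slow run of PG with the same stepsize, limit and limiting direction. Let $k_{\rm H}(\varepsilon)$ and $k_{\rm PG}(\varepsilon)$ be their last indices with $F(x_k)-F^*>\varepsilon$. Then*

$$\lim_{\varepsilon\downarrow0}\frac{k_{\rm PG}(\varepsilon)}{k_{\rm H}(\varepsilon)}=S.$$

*Proof* **Step 1.** The matrix $Dr(x^*)=I-J$ is invertible on $E^\perp$. By the implicit function theorem, there are a $C^1$ curve $X(t)\in x^*+te+E^\perp$ and a $C^1$ function $\omega$ with

$$r(X(t))=\omega(t)e,\qquad X(0)=x^*,\quad X'(0)=e,\quad \omega(0)=\omega'(0)=0.$$

For a slow run define $t_k$ by $(y_k-x^*)^0=t_ke$. Then $y_k-X(t_k)\in E^\perp$, and

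$$r_k-\omega(t_k)e=(I-J)(y_k-X(t_k))+o(\|y_k-X(t_k)\|).$$

Since $r_k^\perp=o(\|r_k\|)$, it follows that

$$y_k=X(t_k)+o(\|r_k\|),\qquad r_k=\omega(t_k)e+o(\|r_k\|).\tag{20}$$

From $y_{k+1}-y_k=a_kd_k-r_k$ and (10) we get

$$t_{k+1}-t_k=-(v_{k+1}+o(1))\,\omega(t_k).\tag{21}$$

As $\omega'(0)=0$, we have $\omega(t)=(1+o(1))\omega(t_k)\ne0$ uniformly for $t$ between $t_k$ and $t_{k+1}$. Hence $t_k$ is eventually strictly monotone. After replacing $e$ by $-e$ if necessary, $t_k\downarrow0$ and $\omega>0$ on some interval $(0,\bar t\,]$. By (20), $x_k-x^*=t_ke+o(t_k)$, which gives the limiting direction.

**Step 2.** Define

$$\tau(t)=\int_t^{\bar t}\frac{ds}{\omega(s)},\qquad \phi(t)=\Psi(X(t))-F^*.$$

By (21), $\tau(t_{k+1})-\tau(t_k)=v_{k+1}+o(1)$. A run with mean speed $S$ therefore satisfies

$$\tau(t_k)\sim Sk.\tag{22}$$

By (3), $\phi'(t)=(\kappa+o(1))\omega(t)/\lambda$. Thus $\phi$ is strictly increasing for small $t>0$, and $\phi(t_k)-\phi(t_{k+1})$ has exact order $\|r_k\|^2$. By (3) and (20),

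$$F(x_k)-F^*=\Psi(y_k)-F^*=\phi(t_k)+o(\|r_k\|^2).$$

Consequently, for large $k$,

$$\phi(t_{k+1})<F(x_k)-F^*<\phi(t_{k-1}).\tag{23}$$

Relations (22) and (23) give $k_{\rm H}(\varepsilon)\sim\tau(\phi^{-1}(\varepsilon))/S$. The same functions $\tau$ and $\phi$ serve for the PG run, whose mean speed is $1$. ∎

**Corollary 5.1** *In Theorem 5.2 let $g=0$, let $f$ be $C^\infty$ near $x^*$, and let $f(X(t))=F^*+at^p+O(t^{p+1})$ with $a>0$ and $p\ge4$ even. Then every slow run with mean speed $S$ satisfies*

$$\|x_k-x^*\|\sim\big(p(p-2)a\lambda Sk\big)^{-\frac1{p-2}},\qquad f(x_k)-F^*\sim a\big(p(p-2)a\lambda Sk\big)^{-\frac p{p-2}}.$$

*Proof* Here $Ke=e$, so $\langle e,X'(t)\rangle=1$ and $\omega(t)=\lambda\frac d{dt}f(X(t))\sim\lambda pat^{p-1}$. Hence $\tau(t)\sim t^{2-p}/(p(p-2)a\lambda)$ and $\phi(t)\sim at^p$. Apply (22) and (23). ∎

**Remark** For $g=0$, these rates depend on the algorithm only through $\lambda S$. In the setting of Theorem 4.3 with $\lambda\delta(1-\eta)\le1$, inequality (18) becomes

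$$-\frac{\lambda\eta}{1-\eta}\le\lambda S-\frac1{2(1-\eta)\delta}\le\frac\lambda2.$$

When $\lambda\delta$ is small, the effective stepsize is therefore close to $1/(2(1-\eta)\delta)$. It is set by the safeguard and hardly depends on $\lambda$. The nonmonotone average multiplies it by about $1/(1-\eta)$, and a well-chosen constant momentum nearly doubles it again, by Theorem 4.2.

The safeguard also has a cost. On convex functions of the local form $\|x\|^p$, the unsafeguarded method with $\alpha_k=k/(k+b)$ and $b$ large enough has rate $O(k^{-2p/(p-2)})$ [1]. Slow runs of Algorithm 1 with the same inertial parameters have exactly half this exponent.

All our statements are asymptotic. For the values $\delta=10^{-6}$ and $\eta=0.8$ used in [10], and $\alpha_k\to1$, the period is about $5\cdot10^6\kappa/\lambda$. The theorems therefore do not describe the short runs reported there. When several periods are admissible, we have not determined which one a given run selects.

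## A Proof of Lemma 2.1

The map $y\mapsto\xi=y-\lambda\nabla f(y)$ is a local $C^1$ diffeomorphism with derivative $K$ at $x^*$. Hence $\mathsf p=\operatorname{prox}_{\lambda g}$ is single-valued and $C^1$ near $\xi^*=x^*-\lambda\nabla f(x^*)$. The function

$$\chi(\xi)=\sup_x\big\{\langle\xi,x\rangle-\tfrac12\|x\|^2-\lambda g(x)\big\}$$

is convex, and $\mathsf p$ is a continuous selection of its subdifferential near $\xi^*$. So $\nabla\chi=\mathsf p$ there, and $P=D\mathsf p(\xi^*)$ is symmetric and positive semidefinite. Since $J=PK$, we have $KJ=KPK$, which proves the first assertion.

Next, the function

$$\lambda g(\mathsf p(\xi))=\langle\xi,\mathsf p(\xi)\rangle-\tfrac12\|\mathsf p(\xi)\|^2-\chi(\xi)$$

is $C^1$, with derivative $u\mapsto\langle\xi-\mathsf p(\xi),D\mathsf p(\xi)u\rangle$. The chain rule gives

$$\lambda D\Psi(y)u=\big\langle r(y)-\lambda\big(\nabla f(y)-\nabla f(T(y))\big),\ DT(y)u\big\rangle.$$

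The first argument is $Kr(y)+o(\|r(y)\|)$, and $DT(y)\to J$. This proves (3). ∎

## B Proof of Proposition 3.1

Assumption A holds at $x^*$. Choose a closed ball of radius $\bar\varrho$ about $x^*$ in which $x^*$ is the only critical point and the only minimizer. Let $0<\varrho\le\bar\varrho/6$, and take $x_0$ within distance $\varrho$ of $x^*$ with

$$f(x_0)<\min\{f(x):\varrho\le\|x-x^*\|\le\bar\varrho\}.$$

Since $c_{k-1}-c_k=B_k/q_k\ge0$, we have $f(x_k)\le f(x_0)$ for all $k$. If $x_{k-1}$ and $x_{k-2}$ are within $\varrho$ of $x^*$, then $y_k$ is within $3\varrho$ and $x_k$ is within $6\varrho$. By the choice of $x_0$, the point $x_k$ is then within $\varrho$. So the whole run stays within $\varrho$ of $x^*$.

Also $\sum B_k<\infty$, so $d_k\to0$ by (2). Since

$$\lambda\|\nabla f(y_k)\|=\|r_k\|\le\|d_k\|+\|d_{k-1}\|,\tag{24}$$

all cluster points are critical, and hence $x_k\to x^*$.

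Now require in addition that $\|\nabla f(x_0)^\perp\|<\|\nabla f(x_0)^0\|$. We have $r_1=-d_1=\lambda\nabla f(x_0)$ and $B_1=O(\|r_1\|^2)$. Thus $R_1>0$, and (8) holds at $k=1$ with a constant $\Gamma$ independent of $x_0$ and $\varrho$, which we enlarge as in Lemma 3.1.

For $\varrho$ small, the errors in (7) satisfy $2(1+\Gamma)\varepsilon_k<1-\gamma'$ for all $k\ge1$. Then (8) and $R_k>0$ persist, and $R_{k+1}/R_k\to1$. By (24), the convergence is not R-linear.

The conditions on $x_0$ are open. They can be met arbitrarily near $x^*$: by the implicit function theorem, $\nabla f^\perp$ vanishes on a manifold of dimension $\dim E\ge1$ through $x^*$, while $\nabla f\ne0$ at its other nearby points. ∎
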